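# A Sharp Time Threshold for Shadow Tomography Driven by Sparse Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution under a dense random Hamiltonian of norm about 2 can match Haar-random shadow tomography after a time of order one. We determine how much of this efficiency survives on $N$ qubits when the Hamiltonian has norm at most 2 and only $m$ Pauli terms, with $N^{11}\le m\le 2^{o(N)}$. Copies are evolved one at a time, without ancillas, and measured in the computational basis. The task is to predict, to constant accuracy, the fidelity with a pure state revealed afterwards. Let $L\log_2(m/L)=N$. We prove that the optimal sample complexity has a sharp threshold at the evolution time $t_*=L/2$. At time $\tau t_*$ it is bounded independently of $N$ for $\tau>1$, and it equals $\exp[(4I(\tau)+o(1))L]$ for $\tau<1$, where $I(\tau)=\operatorname{arccosh}(1/\tau)-\sqrt{1-\tau^2}$. The lower bound covers adaptive, time-dependent drives and all estimators. It is matched by sums of random Pauli strings, an ensemble suggested by Hu and You, with a new unbiased estimator. The results concern samples and not the cost of classical post-processing.

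*Introduction.*— Shadow tomography predicts many properties of a quantum state from few copies [1,2]. In the classical shadow protocol, each copy of an $N$-qubit state is rotated by a random unitary and measured. With Haar or Clifford unitaries, the fidelity with any pure state can then be predicted from a number of copies that does not depend on the dimension $D=2^N$ [2].

Hu and You [3] generated the unitary as $e^{-iHt}$, with $H$ drawn from the Gaussian unitary ensemble (GUE) of spectral radius 2. They found that a time of order one is enough, and that diagonal Pauli observables can gain a factor of order $D$ at almost no cost to the others. A GUE matrix has $4^N$ Pauli terms. They therefore suggested sums of random Pauli strings as a substitute, and expected their results to carry over to other chaotic Hamiltonians.

Later work treated locally scrambled and Pauli-invariant ensembles [4,5], a single quench Hamiltonian [6], symmetric spaces [7] and circuits of logarithmic depth [8]. Sums of polynomially many random Pauli strings are known to share the spectrum of the GUE [9]. Their dynamics has been compared with the GUE numerically [10], and they admit classical algorithms based on free probability [11]. Closest to our time scale, Cui *et al.* [12] construct Hamiltonians whose evolution forms an approximate unitary design, with polynomially many terms and $\|H\|t=O(N/\log N)$. We know of no earlier result that locates the time needed for shadow tomography with a given number of terms, or that gives the cost of stopping early.

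In this work we answer both questions, for norm at most 2 and $N^{11}\le m\le2^{o(N)}$ terms. The expectation of Ref. [3] is confirmed for Pauli observables at fixed times between their scrambling beats. It fails for fidelities: with polynomially many terms, a time of order one requires $2^{\Omega(N)}$ copies. The cost becomes constant at a sharply defined time of order $N/\log m$. Random Pauli strings attain both this threshold and the optimal exponent below it.

*Brief Review of Hamiltonian-Driven Shadows.*— One experiment applies $U=e^{-iHt}$ to $\rho$ and returns a bit string $b$. An estimator turns $(U,b)$ into a matrix $\hat\rho$ with $\mathbb E\hat\rho=\rho$. Write a traceless observable as $O=O_o+O_d$, the sum of its off-diagonal and diagonal parts. The *sample form factors* $F_o,F_d$ are the smallest numbers such that, for all $\rho$ and $O$,
$$\mathbb E[\operatorname{Tr}(O_o\hat\rho)^2]\le F_o\operatorname{Tr}O_o^2,\qquad \mathbb E[\operatorname{Tr}(O_d\hat\rho)^2]\le F_d\operatorname{Tr}O_d^2 .$$
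By Chebyshev's inequality, $O(\max(F_o,F_d)/\epsilon^2)$ copies predict a fidelity to accuracy $\epsilon$. For the GUE, with $O$ restricted to Pauli strings, Ref. [3] obtained to leading order
$$F_o^{\rm P}=\frac1{1-r^4(t)},\qquad F_d^{\rm P}=\frac1{1+Dr^4(t)},\qquad r(t)=\frac{J_1(2t)}t. \tag{1}$$
At the zeros of $r$, called scrambling beats, their leading-order variance takes the Haar value for every observable. The first beat is at $t\approx1.92$.

*Sparse-Hamiltonian-Driven Shadow Tomography.*— An **$(m,\Lambda,t)$-protocol** measures $M$ copies, one at a time. For each copy it chooses $m$ Pauli strings $Q_j$ and evolves for a time at most $t$ under
$$H(s)=\sum_{j=1}^m g_j(s)Q_j+\Delta(s),\qquad \Big\|\sum_j g_j(s)Q_j\Big\|\le\Lambda ,$$
where $\Delta(s)$ is any diagonal Hamiltonian. It then measures in the computational basis. All choices may be random and may depend on earlier outcomes. A pure target $|\psi\rangle$ is revealed at the end. The protocol has *accuracy $\epsilon$* if, for all $\rho$ and $\psi$, it outputs $\langle\psi|\rho|\psi\rangle\pm\epsilon$ with probability at least $2/3$.

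In asymptotic statements, $N\to\infty$ and
$$N^{11}\le m\le2^{o(N)},\qquad L\log_2(m/L)=N\ \ (L<N),\qquad t_*=L/2. \tag{2}$$
Thus $L\to\infty$ and $L=o(N)$. For $m=N^a$ we have $t_*\sim N/[2(a-1)\log_2N]$. The letters $c,C$ denote positive constants, which are universal in the theorems.

Our upper bounds use the ensemble [9]
$$H=\frac1{\sqrt m}\sum_{j=1}^mP_j,\qquad P_j=\sigma_jQ_j, \tag{3}$$
with independent uniform signs $\sigma_j$ and uniform strings $Q_j\in\{I,X,Y,Z\}^{\otimes N}$, redrawn for each copy. Its norm is $2+o(1)$ with overwhelming probability.

We use the freedom to choose an estimator other than the inverse channel [13]. Put $\xi=\sqrt D\,U^\dagger|b\rangle$ and $q_x=|\xi_x|^2$. Let $\mathbb E_\nu$ be the average over $H$ and a *uniform* $b$. Two constants of the ensemble are
$$\kappa=\mathbb E_\nu\min(q_x,1),\qquad \mu=\mathbb E_\nu\frac{q_xq_y}{1+q_x+q_y}\quad(x\ne y).$$
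The *coverage* $\kappa$ is the mean overlap between the output distribution of $e^{-iHt}|0\rangle$ and the uniform distribution. Let $\theta_x$ be the indicator of $q_x>1$, and let $\bar\theta$ be its average over $x$. We define
$$\hat\rho_{xy}=\frac{\xi_x\bar\xi_y}{\mu\,(1+q_x+q_y)}\quad(x\ne y),\qquad \hat\rho_{xx}=\frac1D+\frac{D-1}{D}\,\frac{\theta_x-\bar\theta}{1-\kappa}. \tag{4}$$
The denominator damps the few very large amplitudes that a sparse Hamiltonian leaves near $b$. Appendix B shows that, whenever $D^{-1/2}<\kappa<1$, this estimator is exactly unbiased and
$$F_o\le\frac{16}{\kappa^2-1/D},\qquad F_d\le\frac4{(1-\kappa)^2}. \tag{5}$$

*Tomography Efficiency Analysis.*— The $m$ strings define a graph on bit strings, in which one step applies the bit flips of one string. A ball in this graph needs radius about $L$ to hold $D$ points. Amplitude travels at speed at most $\Lambda$, and the weight that gets ahead of this front is governed by
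$$I(\tau)=\operatorname{arccosh}(1/\tau)-\sqrt{1-\tau^2},\qquad 0<\tau\le1 .$$
The relative phase of two scattered components of a state is visible only if both reach the same outcome. This leads to the following bound, proved in Appendix A.

**Theorem 1.** *Let $N,m\ge1$, let $\ell>\Lambda t>0$ be an integer, and put $V=\sum_{j<\ell}\binom mj$ and $w=e^{-2\ell I(\Lambda t/\ell)}$. Every $(m,\Lambda,t)$-protocol with accuracy $\epsilon\le1/16$ uses*
$$M\ge c\,\min\left\{\frac1{\epsilon^2w^2},\ \frac{(D/V)^{1/4}}{N^{1/3}}\right\}.$$

For the converse we show that the ensemble (3) moves amplitude at the maximal speed, including in its exponentially small tail. The amplitude that arrives is also spread evenly. Appendices C and D turn these facts into bounds on $\kappa$.

**Theorem 2.** *Assume (2) and $t/t_*\to\tau\in(0,\infty)\setminus\{1\}$. For the ensemble (3) and large $N$, the estimator (4) is unbiased and satisfies:*

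*(a) $F_o\le\exp[(4I(\tau)+o(1))L]$ and $F_d\le4+o(1)$, if $\tau<1$;*

*(b) $F_o\le C/(1-\tau^{-2})$ and $F_d\le C\tau^6$, if $\tau>1$.*

Let $M_*(t)$ be the least number of copies used by an $(m,2,t)$-protocol of accuracy $1/16$. The two bounds meet.

**Theorem 3.** *Assume (2) and $t/t_*\to\tau\in(0,\infty)$. Then*
$$\frac{\ln M_*(t)}L\to4I(\tau)\quad(\tau\le1),\qquad \limsup M_*(t)\le\frac C{1-\tau^{-2}}\quad(\tau>1).$$

For polynomial $m$, stopping at a fixed fraction of $t_*$ therefore costs $e^{\Theta(N/\log N)}$ copies. The exponent vanishes at the threshold as $(8\sqrt2/3)(1-\tau)^{3/2}$. Adaptivity, pulse shaping and strong diagonal fields change neither the threshold nor the exponent.

At the time scale of Ref. [3] the cost is higher still. For $m=N^a$ and fixed $t$, Theorem 1 with $\ell=\lfloor L/2\rfloor$ and $I(x)\ge\ln(1/x)-1$ gives $M\ge2^{\Omega(N)}$, with a constant depending on $a$.

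*Efficiency for Pauli Observables.*— Pauli observables do not detect this obstruction. Let $\iota(t)=\mathbb E\sum_x|\langle x|e^{-iHt}|0\rangle|^4$.

**Theorem 4.** *Assume (2) and $0<t=O(L)$. For the ensemble (3), the inverse-channel estimator has*
$$F_o^{\rm P}=\frac{1-1/D}{1-\iota},\qquad F_d^{\rm P}=\frac{1-1/D}{D\iota-1},\qquad \iota=r^4(t)+O(Nm^{-1/4}).$$
*Hence Eq. (1) holds up to a factor $1+o(1)$ at every fixed $t>0$ with $r(t)\neq0$.*

The same data thus reproduce the GUE efficiency for every Pauli string while remaining exponentially inefficient for some fidelity. Theorems 3 and 4 are proved in Appendix E.

*Summary and Discussions.*— In the range (2), we have found the evolution time that an $m$-term Hamiltonian of norm 2 needs for fidelity prediction, and the exact sample exponent at earlier times. Polynomially many ancillas do not move the threshold (Appendix A), although we do not determine the exponent in that case. We have not optimized the condition $m\ge N^{11}$, and the width of the critical window remains open. Evaluating Eq. (4) requires the amplitudes of $U^\dagger|b\rangle$ and the constants $\kappa,\mu$, and we give no efficient algorithm for this.

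## References

[1] S. Aaronson, arXiv:1711.01053.

[2] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[3] H.-Y. Hu and Y.-Z. You, arXiv:2102.10132.

[4] H.-Y. Hu, S. Choi and Y.-Z. You, Phys. Rev. Research **5**, 023027 (2023).

[5] K. Bu, D. E. Koh, R. J. Garcia and A. Jaffe, npj Quantum Inf. **10**, 6 (2024).

[6] Z. Liu, Z. Hao and H.-Y. Hu, arXiv:2311.00695.

[7] R. Chang, M. Krumtünger, M. Larocca and M. West, arXiv:2605.05518.

[8] T. Schuster, J. Haferkamp and H.-Y. Huang, Science **389**, 92 (2025).

[9] C.-F. Chen, A. M. Dalzell, M. Berta, F. Brandão and J. A. Tropp, arXiv:2302.03394.

[10] T. Haug, S. Lee and M. S. Kim, arXiv:2305.19152.

[11] M. Ding, R. King and T. Schuster, arXiv:2611.33128.

[12] L. Cui, T. Schuster, L. Mao, H.-Y. Huang and F. Brandão, arXiv:2510.08434.

[13] L. Innocenti *et al.*, arXiv:2301.13229; A. Caprotti, J. Morris and B. Dakić, arXiv:2402.06727.

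[14] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Theorem 6.7.

[16] A. Lowe and A. Nayak, arXiv:2207.14438.

[17] Y. Nakata, M. Koashi and M. Murao, New J. Phys. **16**, 053043 (2014).

[18] R. Speicher, Math. Z. **209**, 55 (1992).

[19] T. Gallai, Acta Math. Acad. Sci. Hungar. **18**, 25 (1967); A. Gyárfás and G. Simonyi, J. Graph Theory **46**, 211 (2004).

[20] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Section 9.1.

[21] T. Brailovskaya and R. van Handel, arXiv:2201.05142, Theorem 2.14.

[22] NIST Digital Library of Mathematical Functions, Eq. 10.19.3.

[23] T. K. Carne, Bull. Sci. Math. **109**, 399 (1985).

## Appendix A: Light cone and the lower bound

Join two bit strings if they differ by the bit-flip pattern of some $Q_j$. Let $B_b$ be the set of strings at distance less than $\ell$ from $b$, so that $|B_b|\le V$. The first lemma is a Combes–Thomas estimate [14].

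**Lemma 1.** *For any drive allowed in an $(m,\Lambda,t)$-protocol, $U|b\rangle$ and $U^\dagger|b\rangle$ have weight at most $w$ outside $B_b$.*

*Proof.* Let $d$ be the diagonal operator $\min(\operatorname{dist}(x,b),\ell)$. Split $H'=\sum_jg_jQ_j$ into parts $H_+,H_0,H_-$ that change $d$ by $+1,0,-1$. Since $i^dH'i^{-d}-i^{-d}H'i^d=2i(H_+-H_-)$, we have $\|H_+-H_-\|\le\Lambda$.

The anti-Hermitian part of $e^{\lambda d}H(s)e^{-\lambda d}$ is $\sinh\lambda\,(H_+-H_-)$. Hence $\|e^{\lambda d}U|b\rangle\|\le e^{\Lambda t\sinh\lambda}$, and the weight outside $B_b$ is at most $e^{2\Lambda t\sinh\lambda-2\lambda\ell}$. Take $\cosh\lambda=\ell/(\Lambda t)$. The unitary $U^\dagger$ is generated by a drive of the same kind. ∎

### Hard states

We may assume that $D/V$ is large, since otherwise Theorem 1 is trivial. Let $n$ be a power of two between $\frac14(D/V)^{3/4}$ and $\frac12(D/V)^{3/4}$. Divide the bit strings into $2n$ equal blocks. From each block choose, independently, one uniform string and one uniform sign. Let $\psi_0$ be the normalized signed superposition of the first $n$ strings, and $\psi_1$ that of the other $n$. Set
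$$\rho_\pm=\frac{\mathbb 1}{2D}+\frac{|\psi_0\rangle\langle\psi_0|+|\psi_1\rangle\langle\psi_1|}4\pm2\epsilon\big(|\psi_0\rangle\langle\psi_1|+|\psi_1\rangle\langle\psi_0|\big).$$
These are states. Their fidelities with the target $(\psi_0+\psi_1)/\sqrt2$ differ by $4\epsilon$, so an accurate protocol distinguishes them.

Fix an allowed $U$, and put $\alpha_b=\langle b|U|\psi_0\rangle$ and $\beta_b=\langle b|U|\psi_1\rangle$. Both outcome probabilities are at least $(1/D+|\alpha_b|^2+|\beta_b|^2)/8$, and they differ by at most $8\epsilon|\alpha_b\beta_b|$. The relative entropy of one shot is at most the $\chi^2$ divergence, hence at most $512\epsilon^2\Phi_U$, where
$$\Phi_U=\sum_bh(\alpha_b,\beta_b),\qquad h(\alpha,\beta)=\frac{|\alpha|^2|\beta|^2}{1/D+|\alpha|^2+|\beta|^2}.$$

### Mean and concentration

The vectors $\psi_0,\psi_1$ are independent, and $\mathbb E|\psi_i\rangle\langle\psi_i|\le2\cdot\mathbb 1/D$. The support of $\psi_0$ meets $B_b$ with probability at most $2nV/D$. In that case we use $h\le|\beta_b|^2$, and we treat $\psi_1$ symmetrically. If neither support meets $B_b$, then $h\le D|\alpha_b^{\rm far}|^2|\beta_b^{\rm far}|^2$, where "far" keeps only the strings outside $B_b$. By Lemma 1, $\mathbb E|\alpha_b^{\rm far}|^2\le2w/D$, and likewise for $\beta_b$. Summing over $b$ gives
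$$\mathbb E\Phi_U\le4w^2+8nV/D .$$

As a function of $(D^{-1/2},\alpha,\beta)$, $h$ is homogeneous of degree two and smooth away from the origin. Its Hessian is therefore bounded by a universal constant. The same holds for $\Phi_U$ as a function of $(\psi_0,\psi_1)$. Its gradient vanishes at zero, so $\|\nabla\Phi_U\|\le C$ on pairs of unit vectors.

Changing the choice in block $i$ moves the argument by at most $2/\sqrt n$, within that block. So $\Phi_U$ changes by at most $2\|\nabla_i\Phi_U\|/\sqrt n+C/n$, where $\nabla_i$ is the part of the gradient in block $i$. The squares of these bounds sum to at most $C/n$.

We use the following inequality [15]. If $Z$ is a function of independent variables and $\sum_i(Z-\inf_{x_i}Z)^2\le v$ everywhere, then $\Pr(Z>\mathbb EZ+s)\le e^{-s^2/2v}$. It gives
$$\Pr(\Phi_U>\mathbb E\Phi_U+s)\le e^{-cns^2}.$$

### Proof of Theorem 1

Fix the protocol's random seed. Its decision tree then contains fewer than $D^M$ unitaries, none of which depends on the target. Take $s=C\sqrt{MN/n}$. With probability at least $9/10$ over $(\psi_0,\psi_1)$, all these unitaries satisfy $\Phi_U\le4w^2+8nV/D+s$.

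On this event the chain rule, used as in other adaptive lower bounds [16], bounds the relative entropy of the two transcripts by $512\epsilon^2M(4w^2+8nV/D+s)$. Even a success probability of $3/5$ forces their total variation distance, averaged over the seed and the target, to be at least $1/5$. Pinsker's inequality then gives
$$\epsilon^2M\left(w^2+nV/D+\sqrt{MN/n}\right)\ge c .$$
One of the three terms is at least $c/3$, and the choice of $n$ gives the theorem. ∎

*Ancillas.* Suppose the drive also acts on $\operatorname{poly}(N)$ ancillas prepared in $|0\rangle$, and all qubits are measured. Let $B_b$ be the set of $x$ with $\operatorname{dist}(b,(x,0))<\ell$. Use $h\le|\beta_b|^2$ when $\psi_0$ meets $B_b$, and $h\le|\alpha_b^{\rm far}|^2$ otherwise. Lemma 1, applied to $U|x,0\rangle$, gives $\mathbb E\Phi_U\le w+2nV/D$. The rest of the proof is unchanged, with $w$ in place of $w^2$ and $\operatorname{poly}(N)$ in place of $N$. The argument of Appendix E then gives $M\ge e^{(2I(\tau)-o(1))L}$ for $\tau<1$.

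## Appendix B: Variance of the estimator

By the Born rule, $\mathbb Ef(\xi)=\mathbb E_\nu[\langle\xi|\rho|\xi\rangle f(\xi)]$. The ensemble (3) is invariant under Clifford conjugation. So, up to a global phase, $\nu$ is invariant under the Clifford unitaries that permute the basis up to phases. These include the affine maps of $\mathbb F_2^N$, which act transitively on triples of distinct strings. Using translations and the symmetry $H\to-H$,
$$\kappa=\mathbb E\sum_x\min(|u_x|^2,1/D),\qquad u=e^{-iHt}|0\rangle. \tag{B1}$$

They also include random products of $S$ and $CZ$ gates, which form a diagonal 3-design [17]. That is, averaging over them removes a monomial $\xi_{x^1}\xi_{x^2}\xi_{x^3}\bar\xi_{y^1}\bar\xi_{y^2}\bar\xi_{y^3}$ unless the two index multisets agree.

To see this, let $A_j=\{i:x^i_j=1\}$ and $A_j'=\{i:y^i_j=1\}$. The monomial survives only if $|A_j|=|A'_j|$ and $|A_j\cap A_l|\equiv|A'_j\cap A'_l|\pmod2$ for all $j,l$. Complementing $A_j$ and $A'_j$ together preserves these conditions, so we may assume all sizes are at most one. Then $A_j=A_l$ exactly when $A'_j=A'_l$, and one permutation of $\{1,2,3\}$ maps every $A_j$ to $A'_j$. Lower degrees follow by adding a common index.

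### Off-diagonal observables

Let $\gamma_{xy}=1/(1+q_x+q_y)$ and $Y=\sum_{x\ne y}O_{yx}\xi_x\bar\xi_y\gamma_{xy}$. The design property gives $\mathbb EY=\mu\operatorname{Tr}(O\rho)$, so $Y/\mu$ is unbiased.

In $\mathbb EY^2$ there are three ways to match indices, because $O$ has zero diagonal. Two of them obey the same bound, so
$$\mathbb EY^2\le\sum_{x\ne y,\,z}\rho_{zz}|O_{xy}|^2\,\mathbb E_\nu[q_zq_xq_y\gamma_{xy}^2]+2\sum_{x\ne y\ne z}|\rho_{xz}O_{zy}O_{yx}|\,\mathbb E_\nu[q_xq_yq_z\gamma_{xy}\gamma_{yz}].$$

In the first sum each expectation is at most $2\mu$. If $z\in\{x,y\}$, use $q_z\gamma_{xy}\le1$. Otherwise transitivity replaces $q_z$ by its average over $z\notin\{x,y\}$, which is at most $D/(D-2)\le2$.

In the second sum each expectation is at most $\mu$. If $z=x$, use $q_x\gamma_{xy}\le1$. Otherwise use $q_y\gamma_{xy}\gamma_{yz}\le\gamma_{xz}$. By Cauchy–Schwarz, $\sum|\rho_{xz}O_{zy}O_{yx}|\le\operatorname{Tr}O^2$.

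Hence $F_o\le4/\mu$. Finally, $q_xq_y\gamma_{xy}\ge\frac14\min(q_x,1)\min(q_y,1)$. Averaging over $x\ne y$ and applying Jensen's inequality gives $\mu\ge(\kappa^2-1/D)/4$.

### Diagonal observables

Let $O$ be diagonal and traceless, and let $Y=\sum_xO_{xx}\theta_x$. For $z\ne x$ we have $\mathbb E_\nu q_z\theta_x=\mathbb E_\nu(D-q_x)\theta_x/(D-1)$. Therefore
$$\mathbb EY=\operatorname{Tr}(O\rho)\,\mathbb E_\nu[(q_x-q_z)\theta_x]=\operatorname{Tr}(O\rho)\,\frac{D(1-\kappa)}{D-1},$$
which proves unbiasedness.

For distinct $x,y,z$, put $a_1=\mathbb E_\nu q_z\theta_x$ and $a_2=\mathbb E_\nu q_z\theta_x\theta_y$, so that $0\le a_2\le a_1\le1$. Then
$$\mathbb E_\nu\, q_z\Big(\sum_{x\ne z}O_{xx}\theta_x\Big)^2=(a_1-a_2)\sum_{x\ne z}O_{xx}^2+a_2O_{zz}^2\le\operatorname{Tr}O^2 .$$
Restoring the term $x=z$ gives $\mathbb EY^2=\sum_z\rho_{zz}\mathbb E_\nu q_zY^2\le4\operatorname{Tr}O^2$. This proves Eq. (5).

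## Appendix C: Moments of products of random Pauli strings

From now on assume (2), take $N$ large, and put $K=\lfloor N/20\rfloor$. For fixed $c>0$ and $k=cL+O(1)$,
$$(m/k)^k=D^{c+o(1)},\qquad \sum_{j\le k}\binom mj=D^{c+o(1)}. \tag{C1}$$
For random vectors we write $\langle a,b\rangle=\mathbb E\langle a|b\rangle$ and $\|a\|_{\mathbb E}^2=\langle a,a\rangle$.

Define signs $\eta_{ij}$ by $P_iP_j=\eta_{ij}P_jP_i$. For a graph $\Gamma$ on the indices, let $\chi_\Gamma=\prod_{ij\in\Gamma}\eta_{ij}$. Let $\mathbb E_0$ be the average over independent uniform $\eta_{ij}$, as in Speicher's model [18]. For $S\subseteq[m]$, let $P_S$ be the product in increasing order and $x_S$ its bit-flip pattern. Our test vectors are
$$v_k=m^{-k/2}\!\!\sum_{j_1,\dots,j_k\ \rm distinct}\!\!P_{j_1}\cdots P_{j_k}|0\rangle=m^{-k/2}\sum_{|S|=k}Z_SP_S|0\rangle,\qquad Z_S=\sum_\pi\chi_{\operatorname{Inv}\pi}.$$
Here $\pi$ runs over the orderings of $S$, and $\operatorname{Inv}\pi$ is its graph of inversions. Terms with different $S$ are orthogonal after averaging the signs $\sigma_j$. Also $\mathbb E_0Z_S^2=k!$.

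**Lemma 2.** *Let $T$ be a set of $n\le2K$ indices, and let $R_1,\dots,R_d\subseteq T$ be linearly independent over $\mathbb F_2$. For every sign pattern $e$ on the pairs in $T$,*
$$\Big|D^d\,2^{\binom n2}\Pr(\eta=e,\ x_{R_1}=\dots=x_{R_d}=0)-1\Big|\le2\cdot4^nD^{d-2}.$$

*Proof.* Apply Fourier inversion in $(\eta,x_{R_1},\dots,x_{R_d})$. The characters with $\Gamma=\emptyset$ contribute 1 in total. For $\Gamma\ne\emptyset$, average first over the $Z$ parts of the strings. This leaves the indicator that the adjacency matrix of $\Gamma$ annihilates $N$ independent uniform vectors. So the Fourier coefficient is at most $2^{-N\operatorname{rank}\Gamma}$ in modulus.

An alternating matrix has even rank $r$ and is a sum of $r/2$ matrices $ab^T+ba^T$. There are thus at most $2^{nr}$ of rank $r$. Sum over $r\ge2$ and over the $D^d$ remaining frequencies. ∎

For $d=0$ the error is at most $1/D$. In particular $\|v_k\|^2_{\mathbb E}\le1+1/D$ for $k\le K+1$.

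**Lemma 3.** *For $0\le k\le K$ and $v_{-1}=0$, we have $Hv_k=v_{k+1}+v_{k-1}+e_k$. Here $e_0=0$, each $e_k$ is homogeneous of degree $k-1$ in the signs $\sigma_j$, and $\|e_k\|_{\mathbb E}\le\sqrt{N/m}$.*

*Proof.* Multiply a word of $v_k$ on the left by $P_j$. If $j$ is absent from the word, the terms sum to $v_{k+1}$. If $j$ is its first letter, they sum to $\frac{m-k+1}mv_{k-1}$. The remaining terms sum to
$$m^{-(k+1)/2}\sum_{|S|=k-1}\sum_{j\notin S}Y_{S,j}P_S|0\rangle,\qquad Y_{S,j}=\sum_\pi\sum_{p=1}^{k-1}\chi_{\operatorname{Inv}\pi}\,\eta_{j\pi_1}\cdots\eta_{j\pi_p}.$$
Each $Y_{S,j}$ is a sum of at most $k!$ distinct characters, all involving the index $j$. So $\mathbb E_0Y_{S,j}^2\le k!$, and $\mathbb E_0Y_{S,j}Y_{S,j'}=0$ for $j\ne j'$.

Lemma 2 gives $\mathbb E(\sum_jY_{S,j})^2\le k!\,(2m+m^2/D)\le3m\,k!$. The displayed vector therefore has squared norm at most $3k/m$. Hence $\|e_k\|_{\mathbb E}\le\sqrt{3k/m}+2k/m\le\sqrt{N/m}$. ∎

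**Lemma 4.** *If $|S|=k\ge1$, then $\mathbb E_0Z_S^4\le96^k(k!)^2$.*

*Proof.* The left side counts *good* quadruples of linear orders on $S$, meaning that each pair is inverted by an even number of the four orders. Colour a pair by its four comparison signs, up to a global sign. There are four colours.

Consider three points. An order gives a nonconstant sign pattern on the three cyclically oriented edges. Up to a global sign, this is one of the three nontrivial elements of the Klein group, and it records which point is in the middle. The four patterns multiply to the identity. So the three multiplicities have the same parity, and since they sum to four, one of them is zero. Thus some point is never in the middle, and its two edges have the same colour. In particular, no triangle has three colours.

Gallai's theorem [19] states that such a colouring of a complete graph has a partition into at least two parts, with at most two colours between parts. Suppose three or more colours occur. Choose one that appears only inside parts, and let $X$ be a nontrivial connected component of that colour. Then $2\le|X|<k$.

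Let $ab$ be an edge of that colour in $X$, and let $c\notin X$. The edges $ca$ and $cb$ have other colours, so the point that is never in the middle is $c$. By connectivity, $X$ is an interval in all four orders. The quadruple is therefore determined by a good quadruple on $X$ and a good quadruple with $X$ contracted to a point.

Fix the first order. By induction, a good quadruple is encoded by a plane tree with $k$ leaves. Each internal vertex has $r\ge2$ children and carries a good quadruple on $r$ points with at most two colours. There are at most $6\,r!$ of these, because once the two colours are chosen, one further order determines the rest.

There are at most $16^k$ trees, each with fewer than $k$ internal vertices. Also $\prod r!\le k!$, since $\sum(r-1)=k-1$. This gives at most $96^kk!$ quadruples for each first order. ∎

**Lemma 5.** *Let $g=\sum_{k=k_0}^K\alpha_kv_k$, with $k_0\ge1$ and deterministic coefficients satisfying $\sum|\alpha_k|^2\le1$. Then*
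$$\mathbb E\sum_x|g_x|^4\le4/D+2(96k_0/m)^{k_0}.$$

*Proof.* Put $c_S=|\alpha_{|S|}Z_S|\,m^{-|S|/2}$. After averaging the signs $\sigma_j$, the left side is at most
$$\sum_{S_1\triangle S_2\triangle S_3\triangle S_4=\emptyset}\mathbb E\big[c_{S_1}c_{S_2}c_{S_3}c_{S_4}\,\mathbf 1(x_{S_1}=x_{S_2}=x_{S_3}=x_{S_4})\big].$$
Each term involves at most $2K$ indices. There are three cases.

*All four sets are equal.* By Lemmas 2 and 4, these terms total at most $2\sum_k|\alpha_k|^496^kk!/m^k\le2(96k_0/m)^{k_0}$.

*There are two equal pairs, $S\ne S'$.* Let $k,k'$ be the sizes and $j=|S\cap S'|$. Under $\mathbb E_0$, the variables $Z_S$ and $Z_{S'}$ are independent given the signs inside $S\cap S'$. The conditional mean of $Z_S^2$ involves only pairs of orderings that agree on all other pairs, and there are at most $k!\,j!$ of them. So $\mathbb E_0Z_S^2Z_{S'}^2\le k!\,k'!\,j!$.

For uniformly random $S,S'$, the probability that $j\ge i$ is at most $(K^2/m)^i/i!$. The mean of $j!$ is therefore $1+o(1)$. Lemma 2 with $d=1$ bounds the three pairings together by $(3+o(1))/D$.

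*All four sets are distinct.* Then $S_1\triangle S_2$ and $S_1\triangle S_3$ are independent. Lemma 2 with $d=2$, Hölder's inequality and Lemma 4 bound each term by
$$3\cdot16^KD^{-2}\,96^K\prod_i\beta_{S_i},\qquad \beta_S=|\alpha_{|S|}|\sqrt{|S|!/m^{|S|}} .$$
Here $\sum_S\beta_S^2\le1$. Bonami's lemma [20] states that $\mathbb Ef^4\le9^K(\mathbb Ef^2)^2$ for a real polynomial of degree at most $K$ in independent signs. Applied to $f=\sum_S\beta_S\prod_{j\in S}\sigma_j$, it bounds the sum of the products $\prod_i\beta_{S_i}$ by $9^K$. This case contributes at most $3\cdot2^{14K}D^{-2}=o(1/D)$. ∎

## Appendix D: Coverage of the random Pauli ensemble

Throughout, $t=O(L)$. In this appendix, implied constants may depend on $\tau$ and on a fixed small $\delta>0$.

We need the following norm bound [21]. Let $X$ be a sum of independent, centered Hermitian $D\times D$ matrices of norm at most $R$. Suppose $\|\mathbb EX^2\|=1$ and the covariance matrix of the entries has norm $v^2$. Then, with probability at least $1-2De^{-s}$,
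$$\|X\|\le2+C\big[v^{1/2}(\log D)^{3/4}+v\sqrt s+R^{1/3}s^{2/3}+Rs\big].$$
For (3) we have $v=D^{-1/2}$ and $R=m^{-1/2}$. Taking $s=10N$ gives
$$\Pr(\|H\|>\Lambda)\le D^{-6},\qquad \Lambda:=2+1/N. \tag{D1}$$

### Reduction to a chain

Let $u(s)=e^{-iHs}|0\rangle$ and $f_k(s)=\langle v_k,u(s)\rangle$. Then $f_k(0)=\delta_{k0}$, and Lemma 3 gives
$$i\dot f_k=f_{k+1}+f_{k-1}+\langle e_k,u\rangle\qquad(k\le K).$$
The propagator of the unperturbed half-infinite chain is
$$G_{kl}(s)=(-i)^{k-l}J_{k-l}(2s)-(-i)^{k+l+2}J_{k+l+2}(2s).$$
Put $a_k=G_{k0}(t)=(-i)^k(k+1)J_{k+1}(2t)/t$, so that $a_0=r(t)$.

Shifting the contour in Bessel's integral gives $|J_n(z)|\le e^{z\sinh\lambda-\lambda|n|}$ for $z,\lambda\ge0$. Hence $|G_{kl}(s)|\le2e^{2s\sinh\lambda-\lambda|k-l|}$.

Apply Duhamel's formula to the vector $(f_0,\dots,f_K,0,\dots)$. The truncation adds bounded source terms at sites $K$ and $K+1$, which the last bound controls with $\lambda=1$. For $k\le K/2$,
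$$f_k(t)-a_k=-i\int_0^t\sum_{l\le K}G_{kl}(t-s)\langle e_l,u(s)\rangle\,ds+O(e^{-N/50}). \tag{D2}$$
Since $G$ is unitary, the left side has $\ell^2$ norm $O(N^2/\sqrt m)$ over $k\le K/2$. Also $\sum_{k>K/2}|a_k|^2\le e^{-cN}$. Expanding the square and using the orthogonality of the $v_k$ gives, with $u=u(t)$,
$$\Big\|u-\sum_{k\le K/2}a_kv_k\Big\|_{\mathbb E}=O(Nm^{-1/4}). \tag{D3}$$

### From overlap to coverage

Let $\ell=\lfloor(1-\delta)L\rfloor$, and let $u^{\rm far}$ be the part of $u$ outside the ball $B_0$. By (C1), $|B_0|\le V=D^{1-\delta+o(1)}$.

**Lemma 6.** *Let $g$ be as in Lemma 5, with $k_0=\lceil(1+\delta)L\rceil$. Suppose that $|\langle g,u\rangle|\ge(1-o(1))\sqrt W$, where $D^{-o(1)}\le W\le1$, and that $\|u^{\rm far}\|^2_{\mathbb E}\le W'$. Then, for large $N$,*
$$\frac{W^3}{4096\,W'^2}\le\kappa\le W'+\frac VD .$$

*Proof.* The upper bound follows from (B1). Lemma 5 and (C1) give $\mathbb E\sum_x|g_x|^4\le5/D$. The ball therefore contributes at most $(5V/D)^{1/4}=o(\sqrt W)$ to $\langle g,u\rangle$.

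For a uniform $x$, put $A=\sqrt D|u_x^{\rm far}|$ and $A'=\sqrt D|g_x|$. Then $\mathbb EAA'\ge\frac34\sqrt W$, $\mathbb EA^2\le W'$ and $(\mathbb EA'^4)^{1/4}\le\frac32$. Let $p=\Pr(A>\sqrt W/4)$. Hölder's inequality gives
$$\tfrac34\sqrt W\le\tfrac38\sqrt W+\tfrac32\sqrt{W'}\,p^{1/4}.$$
So $p\ge(W/W')^2/256$, and $\kappa\ge pW/16$ by (B1). ∎

### Proof of Theorem 2(a)

Fix $\delta<\min(\frac12,1-\tau)$. Put $k=\lceil(1+\delta)L\rceil$, define $\lambda>0$ by $\cosh\lambda=(k+1)/(2t)$, and let $E=e^{2t\sinh\lambda-\lambda k}$. The number $\lambda$ tends to a positive limit.

Debye's formula [22] states that $J_n(n\operatorname{sech}\lambda)\sim e^{n(\tanh\lambda-\lambda)}/\sqrt{2\pi n\tanh\lambda}$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Thus $|a_k|=\Theta(E/\sqrt L)$. This can be far smaller than the error in (D3), so we need a relative estimate.

Let $\Pi_l$ project onto the components of degree at least $l$ in the signs $\sigma_j$. We claim that
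$$\|\Pi_lu(s)\|_{\mathbb E}\le Ce^{2s\sinh\lambda-\lambda l}\qquad(0\le l\le k,\ s\le t). \tag{D4}$$
Following the idea of Carne [23], use the Chebyshev expansion
$$e^{-isx}=J_0(\Lambda s)+2\sum_{n\ge1}(-i)^nJ_n(\Lambda s)T_n(x/\Lambda),$$
and let $p$ be its truncation to degrees below $l$. Then $\Pi_l\,p(H)|0\rangle=0$.

When $\|H\|\le\Lambda$, the truncation error is at most $Ce^{\Lambda s\sinh\lambda-\lambda l}$, and $\Lambda s=2s+o(1)$. Otherwise $\|H\|\le\sqrt m$ gives $\|p(H)\|\le2km^{k/2}\le D^{1.2}$. Here we used $k\le2L$ and $m^L=DL^L\le D^{1.1}$. By (D1), this event contributes at most $1/D$ to the norm, which is negligible because $e^{-\lambda l}=D^{-o(1)}$. This proves (D4).

Since $e_l$ has degree $l-1$, we have $|\langle e_l,u(s)\rangle|\le\sqrt{N/m}\,\|\Pi_{l-1}u(s)\|_{\mathbb E}$. For $l\le k$, combine (D4) with the exponential bound on $G_{kl}$. For $l>k$, use $|G_{kl}|\le1$ and (D4) at degree $k$. Each summand in (D2) is then at most $C\sqrt{N/m}\,E$. Consequently
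$$|f_k(t)-a_k|=O(N^{5/2}m^{-1/2}E)=o(|a_k|).$$

Apply Lemma 6 with $g=v_k$ and $W=|a_k|^2$, taking $W'$ from Lemma 1 and (D1). We have
$$\frac{\ln W}L\to-2(1+\delta)\,I\Big(\frac\tau{1+\delta}\Big),\qquad \frac{\ln W'}L\to-2(1-\delta)\,I\Big(\frac\tau{1-\delta}\Big).$$
Thus $\kappa\to0$, and letting $\delta\to0$ gives $\kappa\ge e^{-(2I(\tau)+o(1))L}$. Equation (5) proves part (a). ∎

### Proof of Theorem 2(b)

The normalized function $\pi^{-1/2}e^{-2it\cos\vartheta}\sin\vartheta$ on the circle has weight $|a_k|^2/2$ at each of the frequencies $\pm(k+1)$. As $t\to\infty$, the moments of $(2t)^{-1}(-i\partial_\vartheta)$ in this state converge to those of $\sin\vartheta$ under the density $\pi^{-1}\sin^2\vartheta$. Hence, for $0<v<1$,
$$\sum_{k\ge2vt}|a_k|^2\to\omega(v):=\frac4\pi\int_v^1\frac{y^2\,dy}{\sqrt{1-y^2}} .$$
This function satisfies $\omega(v)\ge\frac2\pi\sqrt{1-v^2}$ and $1-\omega(v)\ge\frac4{3\pi}v^3$.

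Fix $\delta<\min(\frac12,\tau-1)$. Let $W=\sum|a_k|^2$ and $g=W^{-1/2}\sum a_kv_k$, with both sums over $(1+\delta)L\le k\le K/2$. Then $W\to\omega((1+\delta)/\tau)$, and (D2) gives $\langle g,u\rangle=\sqrt W+o(1)$.

The vectors $v_k$ with $k<\ell$ are supported in $B_0$. By (D3), we may therefore take $W'=\omega((1-\delta)/\tau)+o(1)$. Applying Lemma 6 and letting $\delta\to0$ gives
$$\frac{\omega(1/\tau)}{4096}\le\liminf\kappa\le\limsup\kappa\le\omega(1/\tau).$$
Equation (5) proves part (b). ∎

## Appendix E: The threshold and the Pauli form factors

### Proof of Theorem 3

For $\tau<1$, apply Theorem 1 with $\ell=\lfloor(1-\delta)L\rfloor$. The second term in the minimum is $D^{\delta/4-o(1)}$, while the first is $e^{O(L)}=D^{o(1)}$. Letting $\delta\to0$ gives $\ln M_*\ge(4I(\tau)-o(1))L$.

For the upper bounds, rescale (3) by $2/(2+1/N)$, which does not change the limit $\tau$. Replace any draw of norm above 2 by zero. By (D1), this changes the law of at most $D$ shots by at most $D^{-5}$ in total variation. Theorem 2 and Chebyshev's inequality, applied to $O=|\psi\rangle\langle\psi|-\mathbb 1/D$, give the claims for $\tau<1$ and $1<\tau\le2$. The cases $\tau=1$ and $\tau>2$ follow because $M_*$ is nonincreasing in $t$. ∎

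The same coupling shows that Theorem 1, with $\Lambda=2+1/N$, applies to the ensemble (3) itself. Its proof needed only success probability $3/5$.

### Proof of Theorem 4

Let $\phi=U^\dagger|b\rangle$ and $m_Q=\mathbb E_\nu\langle\phi|Q|\phi\rangle^2$. As for any Pauli-invariant ensemble [5], the inverse-channel estimate $\langle\phi|Q|\phi\rangle/m_Q$ is unbiased and has second moment $1/m_Q$ in every state.

The symmetry group of Appendix B acts transitively, up to signs, on the $D-1$ nontrivial diagonal strings and on the $D^2-D$ off-diagonal strings. The sum of $m_Q$ is $D\iota$ over all diagonal strings and $D$ over all strings. So $m_Q=(D\iota-1)/(D-1)$ on the first class and $m_Q=(1-\iota)/(D-1)$ on the second. Dividing $1/m_Q$ by $\operatorname{Tr}Q^2=D$ gives the two form factors.

Finally, put $u'=u-r(t)|0\rangle$. Equation (D3) and Lemma 5 with $k_0=1$ give $\mathbb E\max_x|u'_x|=O(Nm^{-1/4})$. We also have $\big||u_0|^4-r^4\big|\le4|u'_0|$ and $\sum_{x\ne0}|u_x|^4\le\max_x|u'_x|$. Hence $\iota=r^4(t)+O(Nm^{-1/4})$. ∎
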